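# When Two Samples Buy One: A Sharp Threshold for the Conditional Independence Bootstrap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The classifier-based conditional independence test of Sen, Suresh, Shanmugam, Dimakis and Shakkottai turns $2m$ samples from a density $f(x,y,z)$ into $m$ points, each close in law to $f^{CI}=f(x|z)f(y|z)f(z)$. We ask when any procedure can make the *whole* simulated data-set indistinguishable from $m$ i.i.d. draws of $f^{CI}$, using a constant number of inputs per output. Suppose that the density of $(Y,Z)$ is periodic, bounded below and $s$-Hölder, and assume nothing about $X$. We prove that such a procedure exists if and only if
$$2s>d_z+d_y\,\frac{(d_z-4)_+}{d_z+2}.$$
Whenever it exists, the optimal number of inputs per output is exactly two. The upper bound is attained by a near-neighbor swap followed by a rejection step. The lower bound shows that every accurate procedure must copy its inputs to a precision which, at or below the threshold, is finer than the spacing of their $Z$ coordinates.

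## 1 Introduction

Conditional independence (CI) testing asks whether i.i.d. samples of $(X,Y,Z)\sim f$ satisfy $\mathcal H_0: f=f^{CI}$, where $f^{CI}(x,y,z)=f(x|z)f(y|z)f(z)$. Sen et al. [14] reduce this problem to binary classification. Their nearest-neighbor bootstrap gives each of $m$ *recipients* the $Y$ coordinate of the closest of $m$ *donors*, with distance measured in $Z$. A classifier then tries to separate the result from genuine data.

The guarantee for this bootstrap concerns one output point. The full output is far from i.i.d. Given the donors, the recipients choose independently, so some donor is used twice with probability at least $1-m!/m^m$. An i.i.d. continuous sample has no repeated $Y$ values. Dependence between outputs is why [14] needs a separate generalization theory for near-independent samples.

In this paper we ask whether the reduction can be made faithful at the same cost. Can $2m$ samples, or even $\rho m$ samples for some constant $\rho$, be turned into a data-set that nobody can distinguish from $(f^{CI})^{\otimes m}$, even with knowledge of $f$? As in [14], this should hold whether or not $\mathcal H_0$ is true. Our procedure has three steps.

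$(i)$ Donors are sorted into queues by their $Z$ coordinates. A recipient reads from nearby queues, and no donor is used twice.

$(ii)$ For each proposed value of $Y$, the distortion caused by the swap is estimated from a private part of a small reserve sample. This part is usually empty. The estimate only has to be small and nearly unbiased.

$(iii)$ The proposal is accepted with a probability that cancels the estimated distortion.

### 1.1 Main Contributions

$(i)$ **(A faithful bootstrap at two for one)** Above an explicit smoothness threshold $s^*$, our procedure turns $(2+\eta)m$ samples into $m$ points whose joint law tends to $(f^{CI})^{\otimes m}$ in total variation (Theorem 1). The test can then use any classifier, with no capacity restriction (Corollary 2).

$(ii)$ **(A matching impossibility result)** At or below $s^*$, no constant number of inputs per output suffices. Strictly below $s^*$, the error of every procedure tends to one (Theorem 2). For $d_z\le4$ the threshold is $d_z/2$. For $d_z\ge5$ it also depends on the dimension of $Y$, and lies strictly between $d_z/2$ and $(d_y+d_z)/2$.

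$(iii)$ **(Optimality of the factor two)** Fewer than two inputs per output never suffice, even if $f/f^{CI}$ is promised to lie in a fixed, arbitrarily small neighborhood of $1$ (Theorem 3).

### 1.2 Related Work

Simulating $f^{CI}$ by exchanging coordinates between nearby samples was proposed by Doran et al. [5] and by Sen et al. [14]. The approximation theorems in [14] and in Li et al. [10] treat one simulated point. Kim et al. [7] control the joint law of locally permuted data under $\mathcal H_0$, where returning the input would already solve our problem. Berrett et al. [3] bound the error of resampling in terms of a supplied approximation to a conditional law. Minimax CI testing [12] is a different problem, since a test need not produce samples.

The closest sampler is that of Seyfried, Sen and Tomamichel [15] for discrete variables. It uses one queue for each frequent value of $Z$, and we borrow this device. For discrete $Z$, donors match exactly and there is no distortion to correct. For continuous $Z$, we know of no earlier necessary and sufficient condition for simulation at a constant rate.

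Our error criterion is Le Cam's deficiency, as in sample amplification [2]. Equivalence with Gaussian white noise typically requires smoothness above half the dimension [4, 13]. For $(Y,Z)$ this would mean $2s>d_y+d_z$, which is strictly stronger than our condition.

Several ingredients are familiar. The second-order bias of matching appears in Abadie and Imbens [1]. Using a bounded unbiased estimate as an acceptance probability is standard for Bernoulli factories [9], and Lou, Bresler and Pananjady [11] implement signed kernels by rejection. Our lower bound combines the correlation argument of tracing attacks [6] with the test function $|t-t'|^2$ from Korovkin's theory of positive operators [8].

## 2 Problem Setting and Algorithms

**Problem Setting:** Let $\mathbb T=\mathbb R/\mathbb Z$. The variables $X,Y,Z$ lie in $\mathbb T^{d_x},\mathbb T^{d_y},\mathbb T^{d_z}$, with all dimensions fixed and positive. Write $D=d_y+d_z$, and let $F$ be the density of $(Y,Z)$. A *bootstrap* is any randomized map from $n$ input triples to $m$ output triples.

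The norm $\|g\|_{C^s}$ is the maximum of the sup norms of the derivatives of order at most $j=\lceil s\rceil-1$ and the $(s-j)$-Hölder constants of those of order $j$. The letters $C,c$ denote positive constants that do not depend on $n$ or $f$.

**Critical Scales:** Define
$$s^*=\frac{d_z}{2}+\frac{d_y}{2}\cdot\frac{(d_z-4)_+}{d_z+2}.\tag{1}$$
Note that $s^*<D/2$. For $0<s<D/2$, put
$$h_n=\begin{cases}n^{-1/(2s)},&s\le2,\\ n^{-3/(2(D+s))},&s>2,\end{cases}\qquad r_n^2=n^{-1/2}h_n^{2-s}.$$
Substitution gives
$$nh_n^D\le n^{-c},\qquad nh_n^D\le n^{-1/2}h_n^{-s}=(r_n/h_n)^2\le1,\tag{2}$$
and $nh_n^D=(r_n/h_n)^2$ when $s>2$. Moreover $r_n=n^{-\gamma(s)}$, where $\gamma(s)=1/(2s)$ for $s\le2$ and $\gamma(s)=(D+6-2s)/(4(D+s))$ for $s>2$. The function $\gamma$ is continuous and strictly decreasing, and
$$\gamma(s^*)=1/d_z.\tag{3}$$
Thus $s>s^*$ says that $r_n$ is polynomially larger than the nearest-neighbor spacing $n^{-1/d_z}$.

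**Queue Bootstrap:** Suppose $s>s^*$. Hölder classes are nested up to constants, so we may decrease $s$. We therefore assume $s^*<s<D/2$.

Fix $\eta\in(0,1)$, and set $\epsilon=\eta/4$ and $n=\lceil(2+\eta)m\rceil$. Partition $\mathbb T^{d_z}$ into cubes $Q$ with centers $z_Q$ and side $\delta$, where $1/\delta=\lfloor(n/\log^2n)^{1/d_z}\rfloor$. Define
$$\beta_Q(z)=\prod_{l=1}^{d_z}\Big(1-\frac{|z_l-z_{Q,l}|}{\delta}\Big)_+,\qquad \mathcal Kg(y,z)=\sum_Q\beta_Q(z)\,\delta^{-d_z}\!\int_Qg(y,z')\,dz'.$$

> **Algorithm 1** (returns $m$ points from $n$ samples)
>
> 1. Split off $m$ recipients $(X_j,Z_j)$, a pilot sample of size $\lfloor\epsilon m\rfloor$, and a Poisson$((1+2\epsilon)m)$ number of donors. Also split off $R=\lceil\log^2n\rceil$ reserve samples, each of Poisson$(\nu)$ size, where $\nu=n/\log^3n$. All sizes are independent.
> 2. Give each donor an independent uniform time stamp in $[0,(1+2\epsilon)m\delta^{d_z}]$. Queue $Q$ holds the donors whose $Z$ coordinate lies in $Q$. Its pointer starts at time $0$.
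> 3. For $j=1,\dots,m$, advance all pointers simultaneously, moving that of queue $Q$ at speed $\beta_Q(Z_j)$. Whenever a pointer meets a donor, with $Y$ coordinate $y$, run Algorithm 2 on the *proposal* $(y,Z_j)$. At the first acceptance, output $(X_j,y,Z_j)$ and go to the next recipient.

**Bias Correction:** Proposals for a recipient at $z$ have density proportional to $\mathcal KF(\cdot,z)$. They should therefore be accepted with probability proportional to $1+b$, where $b=F/\mathcal KF-1$.

Let $J$ be a smooth kernel supported in $[-1,1]^D$, with integral one and vanishing moments of orders $1,\dots,\lceil s\rceil$. Put $J_h=h^{-D}J(\cdot/h)$. Let $\hat F$ be the kernel estimate of $F$ from the pilot sample, with bandwidth $\ell=(\log n/n)^{1/(2s+D)}$. Set $\hat b=\hat F/\mathcal K\hat F-1$.

> **Algorithm 2** (accepts or rejects a proposal $(y,z)$)
>
> 1. If $s\le2$, accept.
> 2. Otherwise let $W$ be the cube of half-width $2h_n$ centered at $(y,z)$. Choose the first reserve sample in which no part of $W$ has been inspected. Inspect its $(Y,Z)$ points $v$ in $W$, and set $\tilde F=\nu^{-1}\sum_vJ_{h_n}(\cdot-v)$.
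> 3. At $(y,z)$, compute
> $$\tilde b=\hat b+\frac{\tilde F-(1+\hat b)\,\mathcal K\tilde F}{\mathcal K\hat F}.$$
> 4. Accept with probability $(1+[\tilde b])/(1+\epsilon)$, where $[\cdot]$ clips to $[-\epsilon,\epsilon]$.

If the samples, a queue or the reserves run out, or a denominator is not positive, the procedure returns an arbitrary data-set.

## 3 Theoretical Results

As in [14], we place assumptions only on the law of $(Y,Z)$.

**Assumption 1.** For fixed $s>0$ and $L>1$, we have $\|F\|_{C^s}\le L$ and $F\ge1/L$. Let $\mathcal F_s$ be the set of all joint densities $f$ with this property.

**Definition 1.** The *minimax simulation error* is
$$\mathcal E(n,m)=\inf_{\mathsf B}\ \sup_{f\in\mathcal F_s}\ d_{TV}\big(\mathsf B(f^{\otimes n}),\,(f^{CI})^{\otimes m}\big),$$
where $\mathsf B$ ranges over bootstraps and $\mathsf B(f^{\otimes n})$ is the law of the output. The *price* is the infimum of all $\rho$ such that $\mathcal E(\lceil\rho m\rceil,m)\to0$, with $\inf\emptyset=\infty$.

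**Theorem 1.** *Let $s>s^*$ and $\eta\in(0,1)$. For every $f\in\mathcal F_s$, the output of Algorithm 1 on $\lceil(2+\eta)m\rceil$ samples is within total variation distance $Cm^{-c}$ of $(f^{CI})^{\otimes m}$.*

**Theorem 2.** *Let $\rho<\infty$. If $s<s^*$, then $\mathcal E(\lceil\rho m\rceil,m)\to1$. If $s=s^*$, then $\liminf_m\mathcal E(\lceil\rho m\rceil,m)>0$. When $d_x\ge d_y$, both statements remain true over the smaller class of densities with $\|f\|_{C^s}\le L$ and $f\ge1/L$.*

**Theorem 3.** *Let $s>0$ and $0<\rho<2$. Then $\liminf_m\mathcal E(\lceil\rho m\rceil,m)>0$. For every $\theta>0$, this remains true over the densities in $\mathcal F_s$ with $|f/f^{CI}-1|\le\theta$.*

We prove these theorems in Appendices A, B and C. Together they determine the price.

**Corollary 1.** *The price is $2$ if $s>s^*$, and $\infty$ if $s\le s^*$.*

Suppose instead that the full joint density is $s$-Hölder and bounded below. Then we may exchange the roles of $X$ and $Y$. Theorems 1 and 2 show that the price is finite exactly when $s$ exceeds (1) with $d_y$ replaced by $\min(d_x,d_y)$.

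Here is the intuition for the threshold. Moving points by a centered displacement of size $\delta$ attenuates a feature of width $h$ by a fraction $(\delta/h)^2$. The feature has height at most $h^s$, so the loss is invisible if this fraction is below $n^{-1/2}h^{-s}$. A larger loss must be repaired by deleting points. One sample can trigger the deletion of another only if the two are within distance $h$ in $(y,z)$, and this happens with probability about $nh^D$. So we need
$$(\delta/h)^2\lesssim n^{-1/2}h^{-s}+nh^D\qquad\text{for all }h\ge\delta,$$
which amounts to $\delta\lesssim r_n$. Pairing a constant fraction of the samples requires $\delta\gtrsim n^{-1/d_z}$.

**Guarantees for Classification:** Let $m$ be even. Label the output of Algorithm 1 by $0$, and label $m$ further genuine samples by $1$. Train a classifier $\hat g$ by any method on half of each class, and let $\hat L$ be its error on the remaining $m$ points. Let
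$$\mathcal R(g)=\tfrac12\mathbb P_f(g=0)+\tfrac12\mathbb P_{f^{CI}}(g=1)$$
be the risk in the ideal classification problem of [14].

**Corollary 2.** *If $s>s^*$, then for every $f\in\mathcal F_s$ and $\tau>0$,*
$$\mathbb P\big(|\hat L-\mathcal R(\hat g)|\ge\tau\big)\le2e^{-2m\tau^2}+Cm^{-c}.$$

*Proof.* Replace the simulated points by i.i.d. draws from $f^{CI}$, at the cost given in Theorem 1. Then apply Hoeffding's inequality conditionally on $\hat g$. ∎

Under $\mathcal H_0$ we have $\mathcal R\equiv1/2$. A threshold of order $m^{-1/2}$ therefore controls the level for every classifier, and no bias term has to be added to it.

## 4 Conclusion

The two-for-one rate of the nearest-neighbor bootstrap is optimal whenever a faithful bootstrap with constant overhead exists, and (1) says exactly when one does. The results are asymptotic in fixed dimension. The construction uses a known smoothness bound, a density bounded below and periodic boundary conditions. We have not evaluated it empirically, and we do not determine how many points can be simulated when $s\le s^*$.

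## References

[1] A. Abadie and G. Imbens. Large sample properties of matching estimators for average treatment effects. *Econometrica*, 2006.

[2] B. Axelrod, S. Garg, Y. Han, V. Sharan and G. Valiant. On the statistical complexity of sample amplification. arXiv:2201.04315.

[3] T. Berrett, Y. Wang, R. Barber and R. Samworth. The conditional permutation test for independence while controlling for confounders. *J. R. Stat. Soc. B*, 2020.

[4] L. Brown and C.-H. Zhang. Asymptotic nonequivalence of nonparametric experiments when the smoothness index is 1/2. *Ann. Statist.*, 1998.

[5] G. Doran, K. Muandet, K. Zhang and B. Schölkopf. A permutation-based kernel conditional independence test. *UAI*, 2014.

[6] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan. Robust traceability from trace amounts. *FOCS*, 2015.

[7] I. Kim, M. Neykov, S. Balakrishnan and L. Wasserman. Local permutation tests for conditional independence. *Ann. Statist.*, 2022.

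[8] P. Korovkin. *Linear Operators and Approximation Theory*. Hindustan Publishing, 1960.

[9] K. Łatuszyński, I. Kosmidis, O. Papaspiliopoulos and G. Roberts. Simulating events of unknown probabilities via reverse time martingales. *Random Structures & Algorithms*, 2011.

[10] S. Li, Z. Chen, H. Zhu, C. D. Wang and W. Wen. Nearest-neighbor sampling based conditional independence testing. arXiv:2304.04183.

[11] M. Lou, G. Bresler and A. Pananjady. Computationally efficient reductions between some statistical models. arXiv:2402.07717.

[12] M. Neykov, S. Balakrishnan and L. Wasserman. Minimax optimal conditional independence testing. arXiv:2001.03039.

[13] M. Nussbaum. Asymptotic equivalence of density estimation and Gaussian white noise. *Ann. Statist.*, 1996.

[14] R. Sen, A. T. Suresh, K. Shanmugam, A. G. Dimakis and S. Shakkottai. Model-powered conditional independence test. arXiv:1709.06138.

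[15] J. Seyfried, S. Sen and M. Tomamichel. Testing (conditional) mutual information. *COLT*, 2025. arXiv:2506.03894.

## A Guarantees on the Simulated Data-Set

We prove Theorem 1. The weights satisfy $\sum_Q\beta_Q(z)=1$, $\sum_Q\beta_Q(z)(z_Q-z)=0$ and $\int\beta_Q=\delta^{d_z}$. Hence $\mathcal K$ averages $g(y,\cdot)$ against a probability measure with mean $z$, supported within sup-distance $2\delta$ of $z$. Taylor's theorem gives
$$\|g-\mathcal Kg\|_\infty\le C\delta^t\|g\|_{C^t},\qquad0<t\le2.\tag{4}$$
Since $s>s^*$, equation (3) gives $\delta/r_n\le n^{-c}$ for large $n$. In particular $\delta=o(h_n)$. Write $h=h_n$ and $q=\mathcal KF$, so that $1/L\le q\le L$.

When $s>2$, we condition on a pilot sample that satisfies
$$\|\hat F-F\|_\infty\le C\ell^s,\qquad\|\hat F-F\|_{C^2}\le C\ell^{s-2}.\tag{5}$$
By Lemma 4, this fails with probability at most $1/n$.

We first analyze an *unlimited* version of the algorithm. In it, each queue is extended to a Poisson process on all of $[0,\infty)$, and there are infinitely many reserve samples.

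### A.1 The acceptance probability

Each reserve sample is a Poisson process with intensity $\nu F$. Algorithm 2 chooses a region that has not been inspected, and the choice depends only on the past. Given the past, the points it sees are therefore Poisson with intensity $\nu F$ on $W$. So each proposal $(y,z)$ is accepted with a probability $\alpha(y,z)$ that does not otherwise depend on the past.

**Lemma 1.** *Uniformly in $(y,z)$, we have $\alpha q=\alpha_0F\cdot(1+O(n^{-1/2-c}))$, where $\alpha_0=1$ if $s\le2$ and $\alpha_0=1/(1+\epsilon)$ if $s>2$.*

*Proof.* If $s\le2$, then $\alpha=1$, and (4) gives $|q-F|\le C\delta^s=C(\delta/r_n)^sn^{-1/2}$.

Let $s>2$. The number $\tilde b$ depends only on values of $\tilde F$ within distance $2\delta\le h$ of $(y,z)$. At such points $\mathbb E\tilde F=J_h*F$. If we put $F$ in place of $\tilde F$ in the definition of $\tilde b$ and use $F=(1+b)q$, we obtain
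$$\hat b+(b-\hat b)\frac{q}{\mathcal K\hat F}=b+(b-\hat b)\Big(\frac{q}{\mathcal K\hat F}-1\Big).$$
By (4) and (5),
$$|\hat b|\le C\delta^2,\qquad|b-\hat b|\le C\delta^2\ell^{s-2},\qquad|q/\mathcal K\hat F-1|\le C\ell^s.$$
The function $e=J_h*F-F$ satisfies $\|e\|_{C^2}\le Ch^{s-2}$. Its contribution to $\mathbb E\tilde b$ is $(e-\mathcal Ke-\hat b\,\mathcal Ke)/\mathcal K\hat F$, which is $O(\delta^2h^{s-2})$ by (4). Therefore
$$|\mathbb E\tilde b-b|\le C\delta^2(h^{s-2}+\ell^{2s-2}).$$
We have $\ell^{2s-2}=o(h^{s-2})$. Indeed, the required inequality $\frac{2s-2}{2s+D}>\frac{3(s-2)}{2(D+s)}$ rearranges to $D(s+2)-2s^2+8s>0$, and this follows from $D>2s$. Thus
$$|\mathbb E\tilde b-b|\le C\delta^2h^{s-2}=C(\delta/r_n)^2n^{-1/2}.$$

It remains to account for clipping. Let $N$ be the number of inspected points. By (2), it is Poisson with bounded mean. We have $\|J_h\|_{C^2}\le Ch^{-D-2}$ and $\nu h^{D+2}=r_n^2/\log^3n$. So (4) gives
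$$|\tilde b|\le C\delta^2\Big(1+\frac{N}{\nu h^{D+2}}\Big)\le n^{-c}(1+N).$$
For every fixed integer $k\ge1$, it follows that $\mathbb E|\tilde b-[\tilde b]|\le\epsilon^{1-k}\mathbb E|\tilde b|^k=O(n^{-ck})$. Taking $k$ large yields $\alpha=\alpha_0(1+b+O(n^{-1/2-c}))$. Multiplying by $q$ proves the lemma. ∎

### A.2 The law of the output

The time stamps and $Y$ values in queue $Q$ form a Poisson process with intensity $\delta^{-d_z}\int_QF(y,z')\,dz'$. Different queues are independent. A recipient at $z$ therefore sees accepted proposals arrive with intensity $\alpha(y,z)q(y,z)$. By the strong Markov property, the unread parts of the queues after the first acceptance are again independent Poisson processes with their original intensities.

Consequently, the records of the $m$ recipients are i.i.d. A record consists of $(X_j,Z_j)$, the proposals, the accepted value $Y'_j$ and the reading time $E_j$. Given $(X_j,Z_j)$, the value $Y_j'$ has density proportional to $\alpha q(\cdot,Z_j)$. The time $E_j$ is exponential with rate $(\alpha_0+o(1))f(Z_j)$.

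By Lemma 1, each output has density $f^{CI}\cdot(1+O(n^{-1/2-c}))$. Its Kullback–Leibler divergence from $f^{CI}$ is thus $O(n^{-1-2c})$. By Pinsker's inequality, the output of the unlimited version is within $O(n^{-c})$ of $(f^{CI})^{\otimes m}$.

### A.3 The supplies suffice

The actual and unlimited versions agree unless one of three supplies runs out.

*Samples.* The number requested in Step 1 is a constant plus a Poisson variable, with total mean $(2+3\epsilon+o(1))m$. It exceeds $n\ge(2+4\epsilon)m$ with probability at most $e^{-cm}$.

*Queues.* The pointer of queue $Q$ ends at $\sum_j\beta_Q(Z_j)E_j$. The summands are i.i.d., with mean at most $(1+\epsilon+o(1))\delta^{d_z}$ and $k$-th moment at most $k!\,C^k\delta^{d_z}$. By Bernstein's inequality, the sum exceeds $(1+2\epsilon)m\delta^{d_z}$ with probability at most $\exp(-cm\delta^{d_z})$. Here $n\delta^{d_z}\ge\log^2n$, and there are at most $n$ queues.

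*Reserves.* These run out only if some cube of side $8h$ contains more than $R$ proposals. Every such cube lies in one of $O(h^{-D})$ fixed cubes of side $10h$. Fix one of these, and let $V_j$ count the proposals of recipient $j$ in it.

Every proposal is accepted with probability at least $1/2$, and all densities involved are bounded. Hence $\mathbb P(V_j\ge k)\le Ch^D2^{-k}$ for $k\ge1$, and so $\mathbb E(3/2)^{V_j}\le1+Ch^D$. Since $mh^D\le1$,
$$\mathbb P\Big(\sum_jV_j\ge R\Big)\le C(2/3)^R.$$

Union bounds show that the total failure probability is $O(1/n)$. This proves Theorem 1. ∎

## B Impossibility at and below the Threshold

We prove Theorem 2. It suffices to treat $d_x=d_y$ with $\|f\|_{C^s}\le L$ and $f\ge1/L$. If $d_x>d_y$, we append independent uniform coordinates to $X$. For the class $\mathcal F_s$ with arbitrary $d_x$, we transport $X$ by a measure-preserving isomorphism between $\mathbb T^{d_y}$ and $\mathbb T^{d_x}$. This preserves $F$ and commutes with $f\mapsto f^{CI}$.

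We may assume $\rho\ge1$. Fix a sequence of bootstraps with $n=\lceil\rho m\rceil$ and worst-case errors $\mathrm{err}_n$. When $s=s^*$, suppose for a contradiction that $\mathrm{err}_n\to0$ along a subsequence, and work along it. Fix $\epsilon\in(0,1/2)$. In this appendix, constants $C$ do not depend on $\epsilon$, while $o(1)$ terms may.

### B.1 A random density

Let $\lambda=\log n$ if $s<s^*$, and $\lambda=\epsilon$ if $s=s^*$. Choose reciprocals of integers $h\sim\lambda h_n$ and $h'\sim n^{-1/D}$. We build three independent random fields. Each has its own partition into cells $Q$ and its own independent uniform signs $\sigma$. In a cell, $t$ denotes the partitioned coordinates rescaled to the unit cube.

- The field $g_1$ partitions $(y,z)$ into cubes of side $h$. On cell $Q$ it equals $\sum_l\sigma_{Q,l}\,e_l(t)$, where
$$(e_l(t))_l=\chi(t)\,(1,t_1,\dots,t_D,|t|^2).$$
Here $\chi$ is smooth and compactly supported in the open unit cube, with $0\le\chi\le1$ and $\int\chi\ge1-\epsilon$.
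- The field $g_2$ is defined in the same way on $(x,z)$.
- The field $g_3$ partitions $(x,y,z)$ into cubes of side $h'$ and equals $\sigma_Q\,\phi(t)$ on cell $Q$. Here $\phi\ne0$ is a fixed smooth function, compactly supported in the open unit cube. Its integral over the $x$ coordinates vanishes identically, and so does its integral over the $y$ coordinates.

Set $a_1=a_2=a_0h^s$ and $a_3=a_0h'^s$, and define
$$\Lambda=1+a_1g_1+a_2g_2+a_3g_3,\qquad f=\Lambda\Big/\!\int\Lambda.$$
For a small enough constant $a_0=a_0(\epsilon)>0$ and large $n$, every realization has $\|f\|_{C^s}\le L$ and $f\ge1/L$. The functions $\Lambda$, $f$ and $f^{CI}$ are all $1+o(1)$ uniformly. The field $g_3$ changes neither the $(X,Z)$ marginal nor the $(Y,Z)$ marginal, so $f^{CI}$ does not depend on it.

Let the *inputs* $(U_i)$ be a Poisson process with intensity $2n\Lambda$. Give the bootstrap $n$ of them, chosen at random, and call its *outputs* $U'_1,\dots,U'_m$. If there are fewer than $n$ inputs, which has probability $o(1)$, use fixed outputs.

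By maximal coupling, there is an *ideal* sample with conditional law $(f^{CI})^{\otimes m}$ given the signs, which equals the output on an event $\mathcal C$ of probability at least $1-\mathrm{err}_n-o(1)$.

Consider any one of the three partitions, with $M$ cells, and put $\kappa=n/M$. By (2) and the choice of $h'$, we have $\kappa\to0$. Let $N_Q$ and $N'_Q$ count the inputs and outputs in cell $Q$. The expected number of pairs that share a cell is at most $C\kappa m$, both among the inputs and within the ideal sample.

Let $\mathcal G$ be the event that $\sum_Q(N'_Q)^2\le2m$ for all three partitions. Put $\mathcal A=\mathcal C\cap\mathcal G$ and $p=\mathbb P(\mathcal A)$, and write $\mathbb E_{\mathcal A}[V]=\mathbb E[V1_{\mathcal A}]$. Markov's inequality gives
$$p\ge1-\mathrm{err}_n-o(1).\tag{6}$$
For nonnegative integers, $NN'1\{N\ge2\}\le N(N-1)+N'(N'-1)$. Hence
$$\mathbb E_{\mathcal A}\sum_QN_QN'_Q\,1\{N_Q\ge2\}\le C\kappa m.\tag{7}$$

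### B.2 An identity for input-output pairs

Fix one field $g$, with amplitude $a$ and profiles $e_l$. For $g_3$, the only profile is $\phi$. Put $w=\Lambda-ag$, so that $w=1+o(1)$ uniformly. Given functions $e_l^*$ bounded by $C$, define
$$T(u,u')=1\{u,u'\text{ lie in the same cell}\}\sum_le_l(t)\,e_l^*(t').$$
Set $\bar T=\int T(u,u)\,du\big/\int w$ for $g_1$ and $g_2$, and $\bar T=0$ for $g_3$.

**Lemma 2.** *With $\Xi=\kappa+\sqrt{1-p+\kappa}\,/(a\sqrt m)$,*
$$\bigg|\,\mathbb E_{\mathcal A}\Big[\frac1m\sum_{i,j}\frac{T(U_i,U'_j)}{w(U_i)}-\bar T\Big]\bigg|\le C\,\Xi.$$

*Proof.* Let $g^*$ equal $\sum_l\sigma_{Q,l}\,e^*_l(t)$ on cell $Q$, with the same signs as $g$. Then $\mathbb E[g(u)g^*(u')]=T(u,u')$. We evaluate $S=\sum_jg^*(U'_j)$ in two ways.

*Using the ideal sample.* Let $S^\circ$ be the same sum over the ideal sample. Given all signs, it has variance at most $Cm$ and mean $m\mu$, where $\mu=\int g^*f^{CI}$. Condition on the other two fields.

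For $g_1$ and $g_2$, the relevant marginals of $f$ and $f^{CI}$ agree, so
$$\mu=\frac{\int g^*(w+ag)}{\int(w+ag)}.$$
The numerator and denominator are sums of $M$ independent terms of size $O(1/M)$. Their means are $a\int T(u,u)\,du$ and $\int w$, and the denominator is bounded below. For $g_3$, the density $f^{CI}$ is now fixed, so $\mu$ is a sum of $M$ independent centered terms of size $O(1/M)$.

In all cases $\mathbb E(\mu-a\bar T)^2\le C/M$. Since $m\le n$, the variable $S^\circ-ma\bar T$ has mean $O(\sqrt{m\kappa})$ and second moment $O(m)$. We have $S=S^\circ$ on $\mathcal A$, so Cauchy–Schwarz on $\mathcal A^c$ gives
$$|\mathbb E_{\mathcal A}[S-ma\bar T]|\le C\sqrt{m(1-p+\kappa)}.\tag{8}$$

*Using the posterior.* Let $\mathcal I$ be the $\sigma$-field generated by the inputs, the outputs and the other two fields. The outputs depend on the signs only through the inputs. Given $\mathcal I$, the sign vectors of different cells are therefore independent, and that of cell $Q$ has likelihood proportional to
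$$\mathcal L_Q=\exp\Big(-2na\int_Qg\Big)\prod_{U_i\in Q}\Big(1+\frac{a\,g(U_i)}{w(U_i)}\Big).$$
If $N_Q\le1$, then $\mathcal L_Q=1+a\sum_{U_i\in Q}g(U_i)/w(U_i)+O(a\kappa)$. If $N_Q\ge2$, then $|\log\mathcal L_Q|\le CaN_Q$, so each sign has posterior mean at most $\tanh(CaN_Q)\le CaN_Q$ in absolute value. In both cases, for $u'\in Q$,
$$\Big|\mathbb E[g^*(u')\mid\mathcal I]-a\sum_i\frac{T(U_i,u')}{w(U_i)}\Big|\le Ca\big(\kappa+N_Q1\{N_Q\ge2\}\big).$$
Put $\bar S=\mathbb E[S\mid\mathcal I]$. Summing over the outputs and using (7),
$$\mathbb E_{\mathcal A}\Big|\bar S-a\sum_{i,j}\frac{T(U_i,U_j')}{w(U_i)}\Big|\le Ca\kappa m.\tag{9}$$

Finally, $\mathcal G$ is $\mathcal I$-measurable, and on it $\operatorname{Var}(S\mid\mathcal I)\le C\sum_Q(N'_Q)^2\le Cm$. Thus
$$|\mathbb E_{\mathcal A}[S-\bar S]|=\big|\mathbb E[(S-\bar S)1_{\mathcal G\setminus\mathcal A}]\big|\le C\sqrt{m(1-p)}.\tag{10}$$
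Combine (8), (9) and (10), and divide by $am$. ∎

For $g_3$ we have $a_3\sqrt m\to\infty$, because $2s<D$. Hence $\Xi\to0$. For $g_1$ and $g_2$ we claim that
$$\Xi\to0,\qquad h^2\,\Xi\le\epsilon^3n^{-2/d_z}\ \text{ for large }n.\tag{11}$$
By (2), $\kappa\sim\lambda^Dnh_n^D\le\lambda^D(r_n/h_n)^2$ and $1/(a\sqrt m)\le Ca_0^{-1}\lambda^{-s}(r_n/h_n)^2$.

- If $s<s^*$, then $\lambda=\log n$, so $\Xi\to0$. Also $h^2\Xi$ is at most $r_n^2$ times a power of $\log n$, which is $o(n^{-2/d_z})$ by (3).
- If $s=s^*$, then $p\to1$ by (6), so $\Xi=\kappa+o((r_n/h_n)^2)\to0$. Also $h^2\Xi\le(\epsilon^{D+2}+o(1))\,r_n^2$, where $r_n=n^{-1/d_z}$ and $D\ge2$.

This proves (11).

### B.3 Most outputs are copies

Put $\Delta=\epsilon n^{-1/d_z}$. Call an input a *$Y$-source* of an output if their $(y,z)$ coordinates are within distance $\Delta$. Define *$X$-sources* in the same way using $(x,z)$. Call an output a *copy* if a single input is both an $X$-source and a $Y$-source of it.

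**Lemma 3.** *The fraction $\pi$ of outputs that are not copies satisfies $\mathbb E_{\mathcal A}\pi\le C\epsilon+o(1)$.*

*Proof.* Write $i\sim j$ when $U_i$ and $U'_j$ share a cell of $g_1$. We apply Lemma 2 to $g_1$ twice. Both times $T\ge0$, so the weights $w(U_i)=1+o(1)$ can be removed.

First take $(e^*_l)_l=(1,0,\dots,0)$. Then $T=\chi(t)$ within a cell, and
$$\mathbb E_{\mathcal A}\,\frac1m\sum_{i\sim j}\chi(t_i)\ge(1-\epsilon)p-o(1).\tag{12}$$
Next take $(e^*_l(t'))_l=(|t'|^2,-2t'_1,\dots,-2t'_D,1)$. Then $T=\chi(t)|t-t'|^2$ within a cell, and $\bar T=0$. By (11),
$$\mathbb E_{\mathcal A}\,\frac1m\sum_{i\sim j}\chi(t_i)\,h^2|t_i-t'_j|^2\le Ch^2\Xi\le C\epsilon\Delta^2.$$
So pairs whose $(y,z)$ distance exceeds $\Delta$ contribute at most $C\epsilon$ to (12). By (7), cells with two or more inputs contribute $o(1)$. The remaining pairs involve distinct outputs, and each of these outputs has a $Y$-source. Since $\chi\le1$, the fraction of outputs without a $Y$-source has $\mathbb E_{\mathcal A}$ at most $C\epsilon+o(1)$. Using $g_2$, the same holds for $X$-sources.

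Call an input *crowded* if another input has its $Z$ coordinate within $2\Delta$. Define crowded outputs likewise among the outputs. For the inputs and for the ideal sample, the expected number of crowded points is at most $Cn^2\Delta^{d_z}\le C\epsilon m$.

Suppose that an uncrowded output has both kinds of source but is not a copy. Its $X$-source and $Y$-source are then distinct, so its $X$-source is crowded. Two uncrowded outputs cannot share an $X$-source. The number of such outputs is therefore at most the number of crowded inputs. Adding these counts proves the lemma. ∎

### B.4 Copies keep the dependence

Apply Lemma 2 to $g_3$ with $e^*=\phi$, and put $H_j=\sum_iT(U_i,U'_j)/w(U_i)$. Since $\bar T=0$ and $\Xi\to0$,
$$\mathbb E_{\mathcal A}\,\frac1m\sum_jH_j\to0.\tag{13}$$

By (7), outputs whose $g_3$-cell contains two or more inputs are negligible, both in number and in their contribution to (13). Every other output has $|H_j|\le C$.

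Suppose that such an output is a copy. Then an input lies within distance $2\Delta=o(h')$ of it. If that input is in the same cell, then $H_j=\phi(t'_j)^2+o(1)$ uniformly. If it is not, then $t_j'$ is within $o(1)$ of the boundary of the unit cube, so $H_j=\phi(t'_j)^2=0$ for large $n$.

For the ideal sample, $m^{-1}\sum_j\phi(t'_j)^2\to\int\phi^2$ in $L^1$. Lemma 3 therefore gives
$$\mathbb E_{\mathcal A}\,\frac1m\sum_jH_j\ge p\int\phi^2-C\epsilon-o(1).$$
Comparing with (13), we get $\limsup p\le C\epsilon$. By (6), $\liminf\mathrm{err}_n\ge1-C\epsilon$.

If $s<s^*$, let $\epsilon\to0$. If $s=s^*$, a small enough $\epsilon$ contradicts $\mathrm{err}_n\to0$. This proves Theorem 2. ∎

## C Necessity of the Factor Two

We prove Theorem 3. Suppose that a sequence of bootstraps with $n=\lceil\rho m\rceil$ has error tending to zero along a subsequence. We show that $\rho\ge2$.

Fix $\epsilon\in(0,1)$ and put $\vartheta=\min(\theta,1)/2$. By smoothing a square wave, choose a smooth $\psi(y)$ with $\int\psi=0$, $\int\psi^2=1$ and $\psi^2\le1+\epsilon$. Cut $\mathbb T^{d_x}$ into $n^3$ equal slabs. Let $\Phi$ equal $\sigma_Q$ on one half of slab $Q$ and $-\sigma_Q$ on the other half, with independent uniform signs $\sigma_Q$. For $t\in\{0,1\}$, define
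$$f(x,y,z)=\big(1+tn^{-1/2}\psi(y)\big)\big(1+\vartheta\,\psi(y)\Phi(x)\big).$$
Then $f^{CI}=(1+tn^{-1/2}\psi(y))(1+\vartheta tn^{-1/2}\Phi(x))$. For large $n$, we have $f\in\mathcal F_s$ and $|f/f^{CI}-1|\le\theta$.

From the outputs, form $A=m^{-1/2}\sum_j\Phi(X'_j)$ and $B=m^{-1/2}\sum_j\psi(Y'_j)$. The accuracy of the bootstrap and the central limit theorem give
$$(A,B)\Rightarrow N\big(t\rho^{-1/2}(\vartheta,1),\ I_2\big).\tag{14}$$

With probability $1-o(1)$, no slab contains two inputs or two outputs. On this event, given the inputs and outputs, the signs $\Phi(X'_j)$ are independent. Their means $\mu_j$ are $0$ if the slab contains no input, and $\pm\vartheta\psi(Y_i)$ if it contains input $i$. These means can be computed without knowing $t$. The conditional variance of $A$ is
$$v=1-\frac1m\sum_j\mu_j^2\ \ge\ v_0:=1-(1+\epsilon)\vartheta^2.$$

Let $G$ be an independent standard normal. Put $A'=m^{-1/2}\sum_j\mu_j+\sqrt{v-v_0}\,G$ on this event, and $A'=0$ off it. On the event, a third-order expansion shows that the conditional characteristic function of $A$ at a fixed $\xi$ is
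$$\exp\Big(i\xi m^{-1/2}\sum_j\mu_j-\xi^2v/2\Big)+O(m^{-1/2}).$$
Hence, for all fixed $\xi$ and $\zeta$,
$$\mathbb E\,e^{i\xi A+i\zeta B}=e^{-\xi^2v_0/2}\,\mathbb E\,e^{i\xi A'+i\zeta B}+o(1).$$
With (14) and Lévy's continuity theorem, this gives
$$(A',B)\Rightarrow N\Big(t\rho^{-1/2}(\vartheta,1),\ \operatorname{diag}\big((1+\epsilon)\vartheta^2,\,1\big)\Big).$$

The pair $(A',B)$ is obtained from the inputs by a randomized map that does not depend on $t$. By convexity, the Kullback–Leibler divergence of the input law for $t=1$ from that for $t=0$ is at most
$$n\int(1+n^{-1/2}\psi)\log(1+n^{-1/2}\psi)\longrightarrow\tfrac12.$$
Divergence does not increase under randomized maps, and it is lower semicontinuous under weak convergence. Evaluating it on the two Gaussian limits gives
$$\frac1{2\rho}\Big(\frac1{1+\epsilon}+1\Big)\le\frac12.$$
Letting $\epsilon\to0$ yields $\rho\ge2$. ∎

## D A Tool from Density Estimation

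The following bound is standard.

**Lemma 4.** *If $s>2$ and Assumption 1 holds, then (5) holds with probability at least $1-1/n$ for large $n$.*

*Proof.* Consider a partial derivative of $\hat F$ of order $j\le2$. By the vanishing moments of $J$, its bias is $O(\ell^{s-j})$. At each point it is an average of $\lfloor\epsilon m\rfloor$ independent terms, each of size at most $C\ell^{-D-j}$ and variance at most $C\ell^{-D-2j}$.

For any fixed $k$, Bernstein's inequality bounds its deviation from its mean by
$$C_k\,\ell^{-j}\sqrt{\log n/(n\ell^D)}=C_k\,\ell^{s-j},$$
except with probability $n^{-k}$. The derivative and its mean have Lipschitz constants that are polynomial in $n$. A union bound over a grid of polynomial size completes the proof. ∎
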